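\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The range of validity of the Thouless-Anderson-Palmer equations for the Ghatak-Sherrington mean field spin glass model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine where the Gibbs averages of the Ghatak-Sherrington model satisfy the Thouless-Anderson-Palmer (TAP) equations, which Auffinger and Chen proved at high temperature. At every temperature and external field, and at every crystal field that is not a point of first-order transition, the equations hold if and only if the free energy is replica symmetric. At the nondegenerate points of this region, their mean square error has exact order $1/N$.
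\end{abstract}

\section{Introduction and main results}

Fix an integer $S\ge1$ and set $\Sigma=\{0,\pm1,\dots,\pm S\}$. The Ghatak-Sherrington (GS) model assigns to $\sigma\in\Sigma^N$ the energy
\[
H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{1\le i<j\le N}g_{ij}\sigma_i\sigma_j+D\sum_{i\le N}\sigma_i^2+h\sum_{i\le N}\sigma_i .
\]
Here the $g_{ij}$ are independent standard Gaussians, $\beta>0$ is the inverse temperature, $D\in\R$ is the crystal field and $h\in\R$ is the external field. We write $Z_N=\sum_\sigma e^{H_N(\sigma)}$, and $\la\cdot\ra$ for the Gibbs average over independent replicas $\sigma^1,\sigma^2,\dots$. Their overlaps are $R_{l,l'}=N^{-1}\sum_i\sigma_i^l\sigma_i^{l'}$.

The model was proposed in \cite{GS} as an extension of the Sherrington-Kirkpatrick (SK) model. It is predicted to have first-order transitions, and the stability of its replica symmetric solution has been much discussed in physics \cite{LdA,MS,dCYS}. Panchenko \cite{Pan} proved that
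\[
F=F(\beta,D,h)=\lim_{N\to\infty}N^{-1}\e\log Z_N
\]
exists and equals a Parisi formula maximized over the self-overlap. We call $(\beta,D,h)$ \emph{regular} if $F$ is differentiable in $D$ there. By convexity, for each $(\beta,h)$ this excludes at most countably many $D$, the points of first-order transition.

This paper concerns the local moments $m_i=\la\sigma_i\ra$ and $p_i=\la\sigma_i^2\ra$. Let
\[
\cZ(\theta,\Delta)=\sum_{\gamma\in\Sigma}e^{\gamma\theta+\gamma^2\Delta},\qquad
\pi_{\theta,\Delta}(\gamma)=\frac{e^{\gamma\theta+\gamma^2\Delta}}{\cZ(\theta,\Delta)} .
\]
Let $\psi(\theta,\Delta)$ and $\phi(\theta,\Delta)$ be the first and second moments of $\pi_{\theta,\Delta}$, and put $\Pi=(\psi,\phi)$ and $\chi=\phi-\psi^2$. The TAP equations at site $N$, with Onsager coefficient $v$, state that $(m_N,p_N)\approx\Pi(\theta_N(v),\Delta(v))$, where
\[
\theta_N(v)=h+\frac{\beta}{\sqrt N}\sum_{j<N}g_{jN}m_j-\beta^2v\,m_N,\qquad \Delta(v)=D+\frac{\beta^2v}{2}.
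\]
We measure their error by
\[
\cE_N(v)=\e\big|(m_N,p_N)-\Pi(\theta_N(v),\Delta(v))\big|^2 .
\]
The coefficient $v$ will be either a constant or the random coefficient of the physics literature \cite{MS,Yok},
\[
v_N=\frac1N\sum_{j<N}g_{jN}^2(p_j-m_j^2).
\]

For the SK model, the equations of \cite{TAP} were proved at high temperature by Talagrand \cite{Tal}, by Chatterjee \cite{Cha} and by Adhikari-Brennecke-von Soosten-Yau \cite{ABSY}. Versions for the pure states of generic models are due to Auffinger-Jagannath \cite{AJ} and Chen-Tang \cite{CT}. Recently Lopatto \cite{Lop} proved replica symmetry up to the de Almeida-Thouless (AT) line, and Kusuoka-Nakajima \cite{KN} obtained quantitative overlap concentration in the strict AT region.

For the GS model, Auffinger and Chen \cite[Theorem 1]{AC} proved that $\cE_N(p-q)\le K/\sqrt N$ for small $\beta$, all $D$ and all $h\ge0$, where $(p,q)$ solves \eqref{FP} below. (The factor $N^{-1/2}$ in $\theta_N$ is missing from their statement but present in their proof.) Again for small $\beta$, Sheng and Wu \cite{SW} proved a central limit theorem for the overlaps, and Chen and Fierro \cite{CF} found the law of the local field. The estimates in \cite[Section 3]{CF} give the rate $K/N$ in that regime.

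All of these TAP results give sufficient conditions. Auffinger and Chen point out that neither the set of $(\beta,D,h)$ on which the equations hold nor the right analogue of the AT line is agreed upon. Our aim is to settle both questions at all regular points.

To state the results, let $X,X'$ be independent standard Gaussians. For $p,q\ge0$ define
\[
\Phi(p,q)=\e\log\cZ\big(h+\beta\sqrt qX,\Delta(p-q)\big)-\frac{\beta^2}{4}(p^2-q^2).
\]
Inside an expectation, $\psi,\phi,\chi$ and their derivatives are evaluated at $(h+\beta\sqrt qX,\Delta(p-q))$ unless other arguments are shown. The replica symmetric system is
\begin{equation}\label{FP}
p=\e\phi,\qquad q=\e\psi^2 .
\end{equation}
It has a solution by Brouwer's theorem, and every solution satisfies $0\le q<p<S^2$. For $q\le u\le p$ put
\[
\cZ_u=\cZ\big(h+\beta\sqrt qX+\beta\sqrt{u-q}X',\Delta(p-u)\big),\qquad
I(u)=\e\Big[\frac{\cZ_u}{\cZ_q}\log\frac{\cZ_u}{\cZ_q}\Big]-\frac{\beta^2}{4}(u^2-q^2).
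\]
Finally, let $\delta_N(p,q)=\e\la(R_{1,1}-p)^2+(R_{1,2}-q)^2\ra$.

\begin{theorem}\label{main}
Let $(\beta,D,h)$ be regular and let $p=\partial_DF$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cE_N(v)\to0$ for some constant $v\ge0$.
\item[(ii)] $\cE_N(v_N)\to0$.
\item[(iii)] $F=\Phi(p,q)$ for some $q\ge0$.
\item[(iv)] For some $q$, the pair $(p,q)$ solves \eqref{FP} and $I\le0$ on $[q,p]$.
\item[(v)] $\delta_N(p,q)\to0$ for some $q$.
\end{enumerate}
When they hold, $q$ is unique and is the same in (iii)--(v), the constant in (i) must be $p-q$, and
\begin{equation}\label{AT}
\beta^2\e\chi^2\le1 .
\end{equation}
\end{theorem}

The equivalence of (iii) and (iv) is due to Panchenko \cite[Section 2]{Pan}. What is new is that his criterion, applied at the equilibrium value of $p$, decides exactly whether the TAP equations hold. Equality is allowed in (iv) and in \eqref{AT}, so regular points on the phase boundary are covered. The main step is the following converse, which needs no assumption on the parameters. We know of no earlier result of this kind.

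\begin{theorem}\label{converse}
Let $\beta>0$ and $D,h\in\R$. If (i) or (ii) holds, then $\e\la(R_{1,2}-\la R_{1,2}\ra)^2\ra\to0$.
\end{theorem}

For the rate of convergence we need the Jacobian matrix of the right side of \eqref{FP},
\[
J=\beta^2\,\e\begin{pmatrix}\frac12\partial_\Delta\phi&-\psi\,\partial_\theta\phi\\ \psi\,\partial_\theta\phi&\chi(\phi-3\psi^2)\end{pmatrix}.
\]
Throughout, $K$ denotes a constant independent of $N$. We call it \emph{uniform} if it depends only on $S$ and an upper bound for $\beta$.

\begin{theorem}\label{rate}
There is a uniform constant $K_*$ with the following property. Let $(p,q)$ solve \eqref{FP}, and assume one of the following.
\begin{enumerate}
\item[(A)] The point is regular, $p=\partial_DF$, $I<0$ on $(q,p]$, $\beta^2\e\chi^2<1$ and $\det(\mathrm{Id}-J)\ne0$.
\item[(B)] $K_*\beta^2\big(1-\max_\gamma\pi_{h,D}(\gamma)\big)\le1$.
\end{enumerate}
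Then
\[
\cE_N(p-q)+\cE_N(v_N)\le\frac KN\qquad\text{and}\qquad\liminf_{N\to\infty}N\cE_N(p-q)>0 .
\]
Under (B), the constant $K$ is uniform.
\end{theorem}

Condition (B) holds for small $\beta$ and all $D,h$, which is the setting of \cite{AC}. It also holds at any temperature once $|h|$ or $-D$ is large, the other field being fixed. Next we give an explicit region where the equations fail.

\begin{corollary}\label{fail}
Let $c=1/(16S^2)$. There is $\beta_1=\beta_1(S)$ such that (i) and (ii) fail at every regular point with $\beta\ge\beta_1$ and $|D|,|h|\le c\beta$.
\end{corollary}

For instance, take $h=0$, $-c\beta\le D\le-c\beta/2$ and $\beta$ large. The map $p\mapsto\phi(0,\Delta(p))$ sends $[0,\beta^{-2}]$ into $[0,Ke^{-c\beta/2}]$, with $K=K(S)$. So \eqref{FP} has a solution with $q=0$ at which $\beta^2\e\chi^2$ and $J$ are exponentially small in $\beta$. The existence of a locally stable solution of \eqref{FP} therefore does not imply the TAP equations.

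Two limits of the results should be noted. At points of first-order transition we prove the necessary condition of Theorem \ref{converse}, but not a full characterization. Also, failure of the equations means that the error does not tend to zero; we do not bound it from below along every subsequence.

In Section 2 we prove concentration of the overlaps in the replica symmetric region, by adapting methods of Guerra, Talagrand and Panchenko. In Section 3 we prove the theorems. The main new ingredient is Proposition \ref{rigid}, a rigidity statement for an arbitrary measure that satisfies the TAP equations after a spin is added to it. Its proof occupies the last section.

\section{Concentration of overlaps}

This section proves the following two statements.

\begin{proposition}\label{RS}
Let $(\beta,D,h)$ be regular, $p=\partial_DF$ and $q\ge0$. Then $F=\Phi(p,q)$ if and only if $(p,q)$ solves \eqref{FP} and $I\le0$ on $[q,p]$. In that case \eqref{AT} holds and $\delta_N(p,q)\to0$.
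\end{proposition}

\begin{proposition}\label{overlaprate}
Under the assumptions of Theorem \ref{rate}, $\delta_N(p,q)\le K/N$. Under (B), $K$ is uniform.
\end{proposition}

For $k\in\{1,2\}$ and $\mathcal C\subset(\Sigma^N)^k$, set
\[
F_N(\mathcal C)=\frac1N\e\log\sum_{(\sigma^1,\dots,\sigma^k)\in\mathcal C}\exp\sum_{l\le k}H_N(\sigma^l).
\]
By Gaussian concentration, if $\limsup F_N(\mathcal C_N)<kF$, then $\e\la1_{\mathcal C_N}\ra$ is exponentially small in $N$.

\begin{lemma}\label{self}
At a regular point, with $p=\partial_DF$, the quantity $\e\la1\{|R_{1,1}-p|>\varepsilon\}\ra$ is exponentially small for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
For $\lambda>0$ we have $\limsup F_N(\{\pm(R_{1,1}-p)>\varepsilon\})\le F(\beta,D\pm\lambda,h)\mp\lambda p-\lambda\varepsilon$. This is less than $F$ for small $\lambda$.
\end{proof}

Consequently, if $\varepsilon_N\to0$ slowly enough, the set $\mathcal C_N^*=\{|R_{1,1}-p|\le\varepsilon_N\}$ satisfies
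\begin{equation}\label{restricted}
\e\la1_{\mathcal C_N^*}\ra\to1,\qquad F_N(\mathcal C_N^*)\to F .
\end{equation}

The next lemma is the one-step case of Guerra's bound \cite{Gue} and of Talagrand's bound for two replicas \cite{Tal}, with the self-overlap constrained as in \cite{Pan}. We write $|\cdot|$ for the Frobenius norm.

\begin{lemma}\label{guerra}
Let $U,\Lambda$ and $0\preceq Q_0\preceq Q_1$ be symmetric $k\times k$ matrices, and let $\zeta,\varepsilon\in(0,1]$. Let $z,z'$ be independent centered Gaussian vectors with covariances $Q_0$ and $Q_1-Q_0$, and let $\e'$ integrate $z'$. Put $\Lambda'=\Lambda+\frac{\beta^2}2(U-Q_1)$ and $\mathcal C=\{\max_{l,l'\le k}|R_{l,l'}-U_{ll'}|\le\varepsilon\}$. Then, with $K$ independent of $\varepsilon$,
\begin{align*}
F_N(\mathcal C)\le{}&\frac1\zeta\e\log\e'\Big(\sum_{s\in\Sigma^k}\exp\Big(h\sum_ls_l+D|s|^2+\beta(z+z')\cdot s+s\cdot\Lambda's\Big)\Big)^\zeta-\operatorname{tr}(\Lambda U)\\
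&-\frac{\beta^2}4\big(|U|^2-|Q_1|^2\big)-\frac{\zeta\beta^2}4\big(|Q_1|^2-|Q_0|^2\big)+K\Big(\varepsilon+\frac1N\Big).
\end{align*}
\end{lemma}

\begin{proof}
Let $(z_i,z_i')$ be independent copies of $(z,z')$, and write $\vec\sigma_i=(\sigma_i^l)_{l\le k}$. In the sum defining $F_N(\mathcal C)$, replace $g_{ij}$ by $\sqrt t\,g_{ij}$ and add $\sqrt{1-t}\,\beta\sum_i(z_i+z_i')\cdot\vec\sigma_i$ to the exponent. Call the result $Z(t)$, and let $G_t$ be the associated Gibbs measure on $\mathcal C$. Set
\[
\varphi(t)=\frac1{N\zeta}\e\log\e'Z(t)^\zeta,\quad \mathcal W=\frac{Z(t)^\zeta}{\e'Z(t)^\zeta},\quad
\mu_1=\e[\mathcal WG_t^{\otimes2}],\quad \mu_0=\e[(\e'\mathcal WG_t)^{\otimes2}].
\]
Let $R$ be the $k\times k$ matrix of overlaps between two elements of $\mathcal C$. Gaussian integration by parts gives
\[
\frac4{\beta^2}\varphi'(t)=|U-Q_1|^2-\zeta(|Q_1|^2-|Q_0|^2)-(1-\zeta)\mu_1(|R-Q_1|^2)-\zeta\mu_0(|R-Q_0|^2)+O\Big(\varepsilon+\frac1N\Big).
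\]
Drop the two terms containing $R$. To bound $\varphi(0)$, add to the exponent $\sum_i\vec\sigma_i\cdot\Lambda'\vec\sigma_i-N\operatorname{tr}(\Lambda'U)$, which is $O(N\varepsilon)$ on $\mathcal C$, and then sum over all of $(\Sigma^N)^k$. The sum factorizes over sites. Since $|U-Q_1|^2-2\operatorname{tr}((U-Q_1)U)=|Q_1|^2-|U|^2$, the bound follows.
\end{proof}

At a regular point, \eqref{restricted} and Lemma \ref{guerra} with $k=1$, $U=p=\partial_DF$, $Q_0=Q_1=q'$ and $\Lambda=\lambda$ give
\begin{equation}\label{RSbound}
F\le\Phi(p,q')\big|_{D\to D+\lambda}-\lambda p\qquad\text{for all }q'\ge0,\ \lambda\in\R .
\end{equation}
We will also use, for $q\le u\le p$ and $\zeta>0$, the function
\[
\Psi(u,\zeta)=\frac1\zeta\e\log\e_{X'}\cZ_u^\zeta-\frac{\beta^2}4(p^2-u^2)-\frac{\zeta\beta^2}4(u^2-q^2).
\]
Since $\e_{X'}\cZ_u=\cZ_q$, it satisfies
\begin{equation}\label{Psi}
\Psi(u,1)=\Phi(p,q),\qquad\partial_\zeta\Psi(u,1)=I(u).
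\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{RS}]
Theorems 1 and 3 of \cite{Pan}, with self-overlap $p$ and Lagrange multiplier $0$, state the following. If $0<p<S^2$, the pair $(p,q)$ solves \eqref{FP} and $I\le0$ on $[q,p]$, then $F_N(\mathcal C_N^*)\to\Phi(p,q)$ whenever $\varepsilon_N\to0$ slowly enough. With \eqref{restricted}, this proves the ``if'' part. From now on assume $F=\Phi(p,q)$.

\emph{Step 1: stationarity and stability.} This step follows \cite{Ton,Pan}. The right side of \eqref{RSbound} is minimal at $(q',\lambda)=(q,0)$. Differentiating in $\lambda$ gives $p=\e\phi$. Also $\partial_q\Phi=\frac{\beta^2}2(q-\e\psi^2)$. This vanishes if $q>0$ and is nonnegative if $q=0$. In both cases $q=\e\psi^2$.

Lemma \ref{guerra} with $k=1$, $Q_0=q$, $Q_1=u$ and $\Lambda=0$ gives $F\le\Psi(u,\zeta)$ for $\zeta\le1$. By \eqref{Psi}, $I(u)\le0$.

Realize $\sqrt{u-q}X'$ as a Brownian motion $B$ started at time $q$. Put $\ell_u=\cZ_u/\cZ_q$, and evaluate $\psi_u,\phi_u,\chi_u$ at the same point as $\cZ_u$. Then $d\ell_u=\beta\ell_u\psi_u\,dB$ and $d(\ell_u\psi_u)=\beta\ell_u\phi_u\,dB$. It\^o's formula yields
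\[
I'(u)=\frac{\beta^2}2\big(\e[\ell_u\psi_u^2]-u\big),\qquad I''(u)=\frac{\beta^2}2\big(\beta^2\e[\ell_u\chi_u^2]-1\big).
\]
As $I(q)=I'(q)=0$ and $q<p$, we get $I''(q)\le0$, which is \eqref{AT}.

\emph{Step 2: the second moment.} Keep $\mathcal C_N^*$, $p$ and $q$ fixed and vary $\beta$. The function $F_N(\mathcal C_N^*)$ is convex in $\beta$. By Lemma \ref{guerra} its upper limit is at most $\Phi(p,q)$ for every $\beta$, and at the given $\beta$ it converges to $\Phi(p,q)$. Hence its derivative there converges to $\partial_\beta\Phi$, which equals $\frac\beta2(p^2-q^2)$ by \eqref{FP}. By integration by parts and \eqref{restricted}, that derivative is $\frac\beta2(p^2-\e\la R_{1,2}^2\ra)+o(1)$. Therefore
\begin{equation}\label{second}
\e\la R_{1,2}^2\ra\to q^2 .
\end{equation}
If $q=0$, this and Lemma \ref{self} complete the proof. Assume $q>0$.

\emph{Step 3: smaller overlaps.} We argue as in Talagrand's proof of positivity of the overlap \cite[Chapter 14]{Tal}. Say that $u$ is \emph{excluded} if $\e\la1\{|R_{1,2}-u|\le\varepsilon\}\ra$ is exponentially small for some $\varepsilon>0$. Let $-q\le u<q$, and apply Lemma \ref{guerra} with
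\[
U=\begin{pmatrix}p&u\\u&p\end{pmatrix},\qquad Q_0=Q_1=\begin{pmatrix}q&u\\u&q\end{pmatrix},\qquad \Lambda=\frac\lambda2\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
At $\lambda=0$ the main term of the bound is $2F$. Its derivative in $\lambda$ is $f(u)-u$, where
\[
f(u)=\e\prod_{l=1,2}\psi(h+\beta z_l,\Delta(p-q))=\sum_{j\ge0}c_j^2(u/q)^j
\]
and the $c_j$ are the normalized Hermite coefficients of $x\mapsto\psi(h+\beta\sqrt qx,\Delta(p-q))$. We have $\sum c_j^2=q$ and $\sum jc_j^2=q\beta^2\e\chi^2\le q$. This function of $x$ is bounded and not constant, so $c_j\ne0$ for some $j\ge2$. Since $1-t^j<j(1-t)$ for $j\ge2$ and $-1\le t<1$, we get $q-f(u)<q-u$. A small negative $\lambda$ and a small $\varepsilon$ thus make the bound less than $2F$. By Lemma \ref{self}, $u$ is excluded.

By compactness, $\e\la(q^2-R_{1,2}^2)_+\ra\to0$. With \eqref{second} this gives $\e\la|R_{1,2}^2-q^2|\ra\to0$. Since $-q$ is excluded, $\delta_N(p,q)\to0$.
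\end{proof}

We now set up the cavity method. Let $H^-$ be the sum of the terms of $H_N$ that do not involve $\sigma_N$, and let $\la\cdot\ra_-$ be its Gibbs average. Write
\begin{equation}\label{xg}
x=\frac\beta{\sqrt N}(\sigma_1,\dots,\sigma_{N-1}),\qquad g=(g_{jN})_{j<N},\qquad \epsilon_l=\sigma_N^l,\qquad R^-_{l,l'}=R_{l,l'}-\frac{\epsilon_l\epsilon_{l'}}N .
\end{equation}
For $p,q\in[0,S^2]$, the interpolation of \cite{AC} is
\[
H_t=H^-+\sigma_N\big(h+\sqrt t\,g\cdot x+\sqrt{1-t}\,\beta\sqrt qX\big)+\sigma_N^2\,\Delta\big((1-t)(p-q)\big).
\]
Let $\la\cdot\ra_t$ be its Gibbs average, so that $\la\cdot\ra_1=\la\cdot\ra$, and let $\nu_t=\e\la\cdot\ra_t$. Put $q_{l,l}=p$ and $q_{l,l'}=q$ for $l\ne l'$, and set
\[
Y_{l,l'}=R^-_{l,l'}-q_{l,l'},\qquad e_{l,l'}=\epsilon_l\epsilon_{l'}-q_{l,l'} .
\]
For a function $f$ of $n$ replicas, integration by parts gives (see \cite[Lemma 3]{AC})
\begin{align}\label{deriv}
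\beta^{-2}\nu_t'(f)={}&\frac12\sum_{l,l'\le n}\nu_t(\epsilon_l\epsilon_{l'}Y_{l,l'}f)-n\sum_{l\le n}\nu_t(\epsilon_l\epsilon_{n+1}Y_{l,n+1}f)\notag\\
&+\frac{n(n+1)}2\nu_t(\epsilon_{n+1}\epsilon_{n+2}Y_{n+1,n+2}f)-\frac n2\nu_t(\epsilon_{n+1}^2Y_{n+1,n+1}f).
\end{align}

\begin{lemma}\label{compare}
Let $\la\cdot\ra_*$ be the product of $\la\cdot\ra_-$ and $\pi_{h,D}$. Let $f\ge0$ be a function of $n$ replicas, which may depend on the disorder of $H^-$. For fixed $n$ there is a uniform $K$ such that
\[
K^{-1}\la f\ra_*\le\e_{g,X}\la f\ra_t\le K\la f\ra_*,\qquad 0\le t\le1 .
\]
\end{lemma}

\begin{proof}
The density of $n$ replicas under $\la\cdot\ra_t$ with respect to $\la\cdot\ra_*$ is $\la e^A\ra_*^{-n}\exp\sum_lA(\sigma^l)$. Here $A$ is a Gaussian process, affine in $(g,X)$, with uniformly bounded mean and variance. By Jensen's inequality, the $\e_{g,X}$-expectation of this density lies between
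\[
\la\e_{g,X}e^A\ra_*^{-n}\exp\sum_l\e_{g,X}A(\sigma^l)\qquad\text{and}\qquad\e_{g,X}\exp\Big(\sum_lA(\sigma^l)-n\la A\ra_*\Big).
\]
The first is at least $1/K$ and the second is at most $K$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{overlaprate}]
Let $\delta=\nu_0(Y_{1,1}^2+Y_{1,2}^2)$. By Lemma \ref{compare} it suffices to prove $\delta\le K/N$. Let $f$ be a fixed linear combination of the $Y_{l,l'}$. Under $\nu_0$ the last spins are independent of the others. Symmetry between sites and \eqref{FP} give
\begin{equation}\label{sym}
\nu_1(Y_{a,b}f)=\nu_1(e_{a,b}f)+O(1/N),\qquad\nu_0(e_{a,b}f)=0 .
\end{equation}

\emph{Case (B).} Let $\gamma_0$ maximize $\pi_{h,D}$ and let $\kappa=1-\pi_{h,D}(\gamma_0)$. Then $\la|\epsilon_a\epsilon_b-\gamma_0^2|\ra_*\le K\kappa$. Since $q_{a,b}=\nu_0(\epsilon_a\epsilon_b)$, Lemma \ref{compare} gives $|q_{a,b}-\gamma_0^2|\le K\kappa$. Hence $\la|e_{a,b}|\ra_*\le K\kappa$. By \eqref{deriv} and Lemma \ref{compare}, $|\nu_t'(e_{a,b}Y_{a,b})|\le K\beta^2\kappa\delta$. Now \eqref{sym} yields
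\[
\delta\le K\nu_1(Y_{1,1}^2+Y_{1,2}^2)\le K'\beta^2\kappa\,\delta+K'/N
\]
with $K'$ uniform. Take $K_*=2K'$.

\emph{Case (A).} By Proposition \ref{RS}, $F=\Phi(p,q)$. We first show that every $u\ne q$ is excluded. Step 3 above covers $-q\le u<q$, and Lemma \ref{self} covers $|u|>p$. For $q<|u|\le p$, let $E$ be the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $\operatorname{sign}u$. Apply Lemma \ref{guerra} with $U$ as in Step 3, $Q_0=qE$, $Q_1=|u|E$, $\Lambda=0$ and exponent $\zeta/2$, where $0<\zeta\le2$. The main term equals $2\Psi(|u|,\zeta)$ if $u>0$. If $u<0$, it is at most this value by the Cauchy-Schwarz inequality for $\e'$. Since $I(|u|)<0$, \eqref{Psi} shows that $\Psi(|u|,\zeta)<F$ for $\zeta$ slightly above $1$. So $u$ is excluded.

Put $\eta=1/N+\nu_0(|Y_{1,1}|^3+|Y_{1,2}|^3)$. By compactness and Lemmas \ref{self} and \ref{compare}, for every $\varepsilon>0$ we have $\eta\le\varepsilon\delta+K_\varepsilon/N$. It remains to show that $\delta\le K\eta$.

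By \eqref{deriv} and Lemma \ref{compare}, both $\nu_t'(Y_{a,b}f)$ and $\nu_t''(e_{a,b}f)$ are $O(\eta)$. So \eqref{sym} becomes
\begin{equation}\label{linear}
\nu_0(Y_{a,b}f)=\nu_0'(e_{a,b}f)+O(\eta),
\end{equation}
and each term of $\nu_0'$ factorizes. We solve this system with the decomposition of \cite[Section 1.8]{Tal} and \cite{SW}. Let $\bar\sigma_i=\la\sigma_i\ra_-$ and $\dot\sigma_i=\sigma_i-\bar\sigma_i$. For $l\neq l'$ write
\[
Y_{l,l'}=T_{l,l'}+T_l+T_{l'}+T,\qquad Y_{l,l}=\tilde T_l+\tilde T,
\]
where $T_{l,l'}=N^{-1}\sum_{i<N}\dot\sigma_i^l\dot\sigma_i^{l'}$, $T_l=N^{-1}\sum_{i<N}\dot\sigma_i^l\bar\sigma_i$, $T=\la Y_{1,2}\ra_-$ and $\tilde T=\la Y_{1,1}\ra_-$. Then $\delta=d_2+d_1+d_0$ with
\[
d_2=\nu_0(T_{1,2}^2),\qquad d_1=\nu_0(2T_1^2+\tilde T_1^2),\qquad d_0=\nu_0(T^2+\tilde T^2).
\]

First take $f=Y_{1,3}-Y_{1,4}-Y_{2,3}+Y_{2,4}$, so that $\nu_0(f^2)=4d_2$. The same combination of the $e_{a,b}$ is $e=(\epsilon_1-\epsilon_2)(\epsilon_3-\epsilon_4)$. The average $\nu_0(e\epsilon_l\epsilon_{l'})$ vanishes unless $\{l,l'\}$ is one of the four pairs in $f$, and then it is $\pm\e\chi^2$ with the sign of that pair. So \eqref{linear} gives $(1-\beta^2\e\chi^2)\nu_0(f^2)=O(\eta)$, and $d_2\le K\eta$.

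Next take $n=3$ and $f=Y_{1,1}-Y_{2,2}$ or $f=Y_{1,3}-Y_{2,3}$. Deleting every $T_{l,l'}$ from \eqref{linear} costs $O(\sqrt{\delta d_2})$ and turns $f$ into $f_0=\tilde T_1-\tilde T_2$ or $f_0=T_1-T_2$. This function is orthogonal to $T$, $\tilde T$, and to $T_l,\tilde T_l$ for $l\ge3$. Put $y=(\nu_0(\tilde T_1f_0),2\nu_0(T_1f_0))$. Use \eqref{linear} for the combinations $e=\epsilon_1^2-\epsilon_2^2$ and $e=(\epsilon_1-\epsilon_2)\epsilon_3$. The left sides are $2y_1$ and $y_2$. By antisymmetry in the replicas $1$ and $2$, the main term on the right is
\[
\beta^2\big[\nu_0(e\epsilon_1^2)\,y_1+\nu_0\big(e\epsilon_1(\epsilon_2+\epsilon_3-3\epsilon_4)\big)\,y_2\big].
\]
For the first $e$, the two coefficients are $\e\partial_\Delta\phi$ and $-2\e[\psi\partial_\theta\phi]$. For the second, they are $\e[\psi\partial_\theta\phi]$ and $\e[\chi(\phi-3\psi^2)]$. Thus $(\mathrm{Id}-J)y=O(\eta+\sqrt{\delta d_2})$. The two choices of $f$ have $y_1=\nu_0(\tilde T_1^2)$ and $y_2=2\nu_0(T_1^2)$ respectively. Hence $d_1\le K(\eta+\sqrt{\delta d_2})$.

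Finally take $n=2$ and $f=Y_{1,1}$ or $f=Y_{1,2}$. At a cost $O(\sqrt{\delta(d_1+d_2)})$, replace each $Y_{l,l}$ by $\tilde T$ and each other $Y_{l,l'}$ by $T$. Then $f$ becomes $f_0\in\{\tilde T,T\}$. Put $y=(\nu_0(\tilde Tf_0),\nu_0(Tf_0))$. For $e=e_{1,1}$ and $e=e_{1,2}$, the left sides of \eqref{linear} are $y_1$ and $y_2$, and the main term on the right is
\[
\beta^2\big[\tfrac12\nu_0\big(e(\epsilon_1^2+\epsilon_2^2-2\epsilon_3^2)\big)\,y_1+\nu_0\big(e(\epsilon_1\epsilon_2-2(\epsilon_1+\epsilon_2)\epsilon_3+3\epsilon_3\epsilon_4)\big)\,y_2\big].
\]
These are again the two coordinates of $Jy$. Hence $d_0\le K(\eta+\sqrt{\delta(d_1+d_2)})$.

If $\delta\ge\eta$, the three estimates give $\delta\le K\delta^{3/4}\eta^{1/4}$. In either case $\delta\le K\eta$.
\end{proof}

\section{TAP equations for the Ghatak-Sherrington model}

We first express the TAP error in terms of the cavity measure. Let $\mu$ be a probability measure on the ball $\{|x|\le L\}$ of $\R^n$. For $g\in\R^n$, let $[\cdot]_g$ be the average over $(x,\gamma)\in\R^n\times\Sigma$ under the probability measure proportional to
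\[
e^{\gamma(h+g\cdot x)+\gamma^2D}\mu(dx).
\]
Define
\[
r(g,V)=\big([\gamma]_g,[\gamma^2]_g\big)-\Pi\big(h+[g\cdot x]_g-V[\gamma]_g,\ D+V/2\big),\qquad V_\mu(g)=[|x|^2]_g-|[x]_g|^2 .
\]
Below, $g$ is a standard Gaussian vector.

In the GS model we take $L=\beta S$ and let $\mu$ be the law under $\la\cdot\ra_-$ of the vector $x$ in \eqref{xg}. Then $\mu$ is independent of $g$, and $[\cdot]_g$ is the Gibbs average over $(x,\sigma_N)$. Therefore
\[
\cE_N(v)=\e|r(g,\beta^2v)|^2,\qquad V_\mu(g)=\beta^2\la R^-_{1,1}-R^-_{1,2}\ra .
\]
The derivatives of $\Pi$ of each order are bounded in terms of $S$. In particular, $r$ is Lipschitz in $V$. The Jacobian $\nabla\Pi$ is the covariance matrix of $(\gamma,\gamma^2)$, which is positive definite because $\Sigma$ has at least three points. So $\Pi$ is injective.

The two directions of Theorem \ref{main} rest on the next two propositions.

\begin{proposition}\label{upper}
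There is a uniform $K$ such that, for all $D,h\in\R$ and $p,q\in[0,S^2]$,
\[
\cE_N(p-q)+\cE_N(v_N)\le K\big(\delta_N(p,q)+1/N\big).
\]
\end{proposition}

\begin{proposition}\label{rigid}
Fix $S,L,D,h$. Let $V$ be either a fixed nonnegative constant or $V_\mu(g)$. For every $\varepsilon>0$ there is $\eta>0$ such that, for all $n\ge2$ and all $\mu$ on the ball of radius $L$ in $\R^n$,
\[
\e_g|r(g,V)|^2\le\eta\quad\Longrightarrow\quad\operatorname{Var}_{\mu^{\otimes2}}(x^1\cdot x^2)\le\varepsilon .
\]
\end{proposition}

Proposition \ref{rigid} is proved in Section 4. For Proposition \ref{upper} we need two lemmas. The first is a version, for exponentials, of the central limit theorem for cavity fields \cite[Theorem 1.7.11]{Tal}.

\begin{lemma}\label{Wlemma}
Let $P,Q\in[0,L^2]$, $V=P-Q$ and $\bar x=\mu(x)$. Put
\[
W(t)=\mu\big(e^{tg\cdot(x-\bar x)-t^2V/2}\big),\qquad d=\mu^{\otimes2}\big((|x^1|^2-P)^2+(x^1\cdot x^2-Q)^2\big).
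\]
There is $K=K(S,L)$ such that, for $|t|\le2S$,
\[
W(t)\ge1/K,\qquad\e_g\big[(W(t)-1)^2+W'(t)^2\big]\le Kd .
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $W(t)\ge e^{-t^2V/2}$. Let $A_l=|x^l-\bar x|^2-V$ and $B=(x^1-\bar x)\cdot(x^2-\bar x)$. Then $\mu^{\otimes2}(B)=0$. Expanding the products and using Jensen's inequality gives $\mu^{\otimes2}(A_1^2+B^2)\le Kd$. Moreover
\[
\e_g(W(t)-1)(W(t')-1)=\mu^{\otimes2}\big(e^{t^2A_1/2+t'^2A_2/2+tt'B}-e^{t^2A_1/2}-e^{t'^2A_2/2}+1\big).
\]
Up to $O(A_1^2+A_2^2+B^2)$, the integrand equals $tt'B$ and its derivative $\partial_t\partial_{t'}$ equals $B$. Take $t'=t$.
\end{proof}

\begin{lemma}\label{vN}
In the GS model, $\e_g(\beta^2v_N-V_\mu(g))^2\le K/N$ with $K$ uniform.
\end{lemma}

\begin{proof}
Let $c_j=p_j-m_j^2$ and $u_j=g_jc_j$, and let $\partial_k$ be the derivative in $g_k$. Then $|c_j|\le S^2$ and $|\partial_kc_j|\le K/\sqrt N$. We have
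\[
N\big(v_N-\beta^{-2}V_\mu(g)\big)=\sum_j(g_j^2-1)c_j=\sum_j(g_ju_j-\partial_ju_j)+\sum_jg_j\partial_jc_j .
\]
The last sum is at most $K|g|$ in absolute value. By two integrations by parts, the second moment of the preceding sum is $\e_g|u|^2+\e_g\sum_{j,k}\partial_ju_k\,\partial_ku_j\le KN$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{upper}]
Use Lemma \ref{Wlemma} with $P=\beta^2p$ and $Q=\beta^2q$. Let $\theta_0=h+g\cdot\bar x$ and $\pi=\pi_{\theta_0,D+V/2}$. For $k=1,2$ we have the exact identities
\begin{equation}\label{exact}
[\gamma^k]_g=\frac{\sum_\gamma\gamma^k\pi(\gamma)W(\gamma)}{\sum_\gamma\pi(\gamma)W(\gamma)},\qquad
h+[g\cdot x]_g-V[\gamma]_g=\theta_0+\frac{\sum_\gamma\pi(\gamma)W'(\gamma)}{\sum_\gamma\pi(\gamma)W(\gamma)} .
\end{equation}
The denominators are at least $1/K$, so $|r(g,V)|\le K\sum_\gamma(|W(\gamma)-1|+|W'(\gamma)|)$. Lemmas \ref{Wlemma} and \ref{compare} give
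\[
\cE_N(p-q)\le K\e d\le K(\delta_N(p,q)+N^{-2}).
\]
By Lemma \ref{vN}, $\e(v_N-(p-q))^2\le K(\delta_N(p,q)+1/N)$. Since $r$ is Lipschitz in $V$, the bound on $\cE_N(v_N)$ follows.
\end{proof}

We can now prove the main results.

\begin{proof}[\bf Proof of Theorem \ref{converse}]
Under (i), $\e|r(g,\beta^2v)|^2\to0$. Under (ii), $\e|r(g,V_\mu(g))|^2\to0$ by Lemma \ref{vN}. In both cases, Markov's inequality and Proposition \ref{rigid} show that the bounded random variable $\operatorname{Var}_{\mu^{\otimes2}}(x^1\cdot x^2)$ tends to $0$ in probability. With $q_N=\la R_{1,2}^-\ra_-$, this gives
\begin{equation}\label{thermal}
\e\la(R_{1,2}^--q_N)^2\ra_-\to0 .
\end{equation}
By Lemma \ref{compare}, $\e\la(R_{1,2}-q_N)^2\ra\to0$, which implies the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
By Proposition \ref{RS}, (iii) and (iv) are equivalent, and they imply \eqref{AT} and (v) with the same $q$. The value of $q$ in (v) is unique, and it lies in $[0,p]$ because $0\le\la R_{1,2}\ra\le\la R_{1,1}\ra$. By Proposition \ref{upper}, (v) implies (ii), and (i) with $v=p-q$.

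Assume (i) or (ii). We prove (iii) by the Aizenman-Sims-Starr scheme \cite{ASS}. By \eqref{thermal} and Lemmas \ref{self} and \ref{compare},
\[
\e\la(R_{1,1}^--p)^2+(R_{1,2}^--q_N)^2\ra_-\to0 .
\]
Let $Z^-$ be the partition function of $H^-$. Apply Lemma \ref{Wlemma} conditionally on $H^-$, with $P=\beta^2p$ and $Q=\beta^2q_N=|\bar x|^2$. In the notation of \eqref{exact}, $Z_N/Z^-=\cZ(\theta_0,D+V/2)\sum_\gamma\pi(\gamma)W(\gamma)$. Hence
\[
\e\log\frac{Z_N}{Z^-}=\e\log\cZ\big(h+\beta\sqrt{q_N}X,\Delta(p-q_N)\big)+o(1).
\]
Next let $\hat x=\beta(N(N-1))^{-1/2}(\sigma_i\sigma_j)_{i<j<N}$, and let $\hat g$ be an independent standard Gaussian vector. Then $Z_{N-1}$ has the law of $Z^-\la e^{\hat g\cdot\hat x}\ra_-$, and $\hat x^l\cdot\hat x^{l'}=\frac{\beta^2}2(R^-_{l,l'})^2+O(1/N)$. Lemma \ref{Wlemma} for the law of $\hat x$, with $L=\beta S^2$, $P=\beta^2p^2/2$, $Q=\beta^2q_N^2/2$ and $t=1$, gives
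\[
\e\log Z_{N-1}-\e\log Z^-=\frac{\beta^2}4\e(p^2-q_N^2)+o(1).
\]
Subtracting, we obtain
\[
\e\log Z_N-\e\log Z_{N-1}=\e\Phi(p,q_N)+o(1)\ge\min_{0\le q\le S^2}\Phi(p,q)+o(1).
\]
Averaging over $N$ shows that $F$ is at least this minimum. By \eqref{RSbound} equality holds, which is (iii).

It remains to identify the constant $v$ in (i). The equations hold with both $v$ and $p-q$, so
\[
\Pi(\theta_N(v),\Delta(v))-\Pi(\theta_N(p-q),\Delta(p-q))\to0
\]
in probability. For $1\le t\le2$, Jensen's inequality gives
\begin{equation}\label{tight}
[(g\cdot x)^4]_{tg}\le\mu\big((g\cdot x)^4e^{2S|g\cdot x|}\big)\,\mu\big(e^{2S|g\cdot x|}\big),
\end{equation}
and the right side has bounded expectation. So both fields $\theta_N$ are tight. As $\Pi$ is continuous and injective, $v=p-q$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{rate}]
The upper bound follows from Propositions \ref{overlaprate} and \ref{upper}. For the lower bound we dilate $g$. Let $V=\beta^2(p-q)>0$ and $\rho_N(t)=r(tg,V)$ for $1\le t\le2$. The variable $z_N=g\cdot\bar x$ is tight. Apply \eqref{exact} with $(tg,t^2V)$ in place of $(g,V)$. By Lemma \ref{Wlemma}, for each fixed $t$ we get $\rho_N(t)-\rho(t,z_N)\to0$ in probability, where
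\[
\rho(t,z)=\Pi\Big(h+tz,D+\frac{t^2V}2\Big)-\Pi\Big(h+tz+(t^2-1)V\psi\Big(h+tz,D+\frac{t^2V}2\Big),D+\frac V2\Big).
\]
Differentiating twice gives $|\rho_N''(t)|\le K(1+[(g\cdot x)^4]_{tg})$. By \eqref{tight}, $\sup_t|\rho_N''(t)|$ is tight. Comparing difference quotients, we conclude that $\rho_N'(1)-\partial_t\rho(1,z_N)\to0$ in probability. Now
\[
\partial_t\rho(1,z)=V\,\nabla\Pi\begin{pmatrix}-2\psi\\1\end{pmatrix}\quad\text{evaluated at }(h+z,D+V/2).
\]
This is continuous in $z$ and never zero. Hence $\rho_N'(1)$ does not tend to $0$ in probability along any subsequence.

Suppose that $N\cE_N(p-q)\to0$ along a subsequence. Then $\sqrt N\rho_N(1)\to0$ in probability along it. Let $t_N=1+N^{-1/2}$. For large $N$, the density of the law of $t_Ng$ with respect to the law of $g$ has second moment $(1-(t_N^2-1)^2)^{-(N-1)/2}$, which is bounded. So $\sqrt N\rho_N(t_N)\to0$ in probability as well. Taylor's formula then gives $\rho_N'(1)\to0$ in probability, a contradiction.
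\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{fail}]
In this proof $K$ depends only on $S$. Suppose that the conditions of Theorem \ref{main} hold, and put $v=p-q=\e\chi$. By \eqref{AT}, $\beta v\le1$.

Take $\sigma_1=1$ and, successively, $\sigma_j=\operatorname{sign}\sum_{i<j}g_{ij}\sigma_i$. Since $\frac23\sqrt{2/\pi}>\frac12$, this configuration shows that $F\ge\beta/2-|D|-|h|$. On the other hand, convexity of $\log\cZ$ in $\Delta$ and \eqref{FP} give
\[
\Phi(p,q)\le\e\log\cZ(h+\beta\sqrt qX,D)+\frac{\beta^2vp}2\le\log(2S+1)+S|h|+S^2|D|+S\beta\sqrt q+\frac{\beta q+1}2 .
\]
As $F=\Phi(p,q)$, we get $q\ge1/K$ for large $\beta$.

Since $|\Delta(v)|\le\beta$, for large $\beta$ there is $\theta_*\in[0,2S\beta]$ with $\psi(\theta_*,\Delta(v))=1/2$. On the interval $|\theta-\theta_*|\le1/(4S^2)$ we have $1/4\le\psi\le3/4$. Spins are integers, so $\phi\ge\psi$, and $\chi\ge\psi(1-\psi)\ge3/16$ on that interval. The variable $h+\beta\sqrt qX$ falls in it with probability at least $1/(K\beta)$. Thus $\beta^2\e\chi^2\ge\beta/K$, which contradicts \eqref{AT} for large $\beta$.
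\end{proof}

\section{Proof of Proposition \ref{rigid}}

We first show that a measure with small TAP error has at most one macroscopic direction. We then classify the exact solutions with one such direction, and conclude by compactness. Constants in this section may depend on $S,L,D,h$ and on the constant $V$.

\begin{lemma}\label{rankone}
In the setting of Proposition \ref{rigid}, let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\mu(xx^T)$. If $\kappa_2>0$, then
\[
\e_g|r(g,V)|^2\ge K^{-1}e^{-K/\kappa_2},
\]
where $K$ does not depend on $n$ or $\mu$.
\end{lemma}

\begin{proof}
Consider the circle of radius $T$ in the plane of the first two eigenvectors. The function $\tau\mapsto\mu(\sinh(S\tau\cdot x))$ is odd and continuous, so it vanishes at some point $\tau$ of this circle. For this $\tau$,
\[
M:=\mu(e^{S\tau\cdot x})=\mu(e^{-S\tau\cdot x})=\mu(\cosh(S\tau\cdot x))\ge1+T^2\kappa_2/2 .
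\]
Jensen's inequality gives $\mu(e^{\gamma\tau\cdot x})\le M^{|\gamma|/S}$ for $\gamma\in\Sigma$.

For any probability measure $\mu'$ on the ball, both $\mu'(e^{\gamma g\cdot x})$ and its reciprocal have mean at most $e^{S^2L^2/2}$. So there is $K_0=K_0(S,L)$ such that, with probability at least $1/2$,
\[
K_0^{-1}\le\frac{\mu(e^{\gamma(g+\tau)\cdot x})}{\mu(e^{\gamma\tau\cdot x})}\le K_0\qquad\text{for all }\gamma\in\Sigma .
\]
On this event, under $[\cdot]_{g+\tau}$, each of the values $\gamma=\pm S$ has probability at least some $c_1>0$, while $\{|\gamma|<S\}$ has probability at most $KM^{-1/S}$. Here $c_1$ and $K$ do not depend on $T$, $n$ or $\mu$. Thus $([\gamma]_{g+\tau},[\gamma^2]_{g+\tau})$ lies within $KM^{-1/S}$ of the segment $[-S+c_1,S-c_1]\times\{S^2\}$.

Since $0\le V_\mu\le L^2$, the parameter $D+V/2$ stays in a fixed compact interval $\mathcal I$. The closure of $\Pi(\R\times\mathcal I)$ meets the line $\R\times\{S^2\}$ only at $(\pm S,S^2)$. It is therefore at a distance $2c_2>0$ from the segment. Take $T^2=K_1/\kappa_2$ with $K_1$ large enough. Then the set $\mathcal G=\{g:|r(g,V)|\ge c_2\}$ satisfies $\mathbb P(g+\tau\in\mathcal G)\ge1/2$. By the Gaussian shift formula and the Cauchy-Schwarz inequality,
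\[
\mathbb P(g+\tau\in\mathcal G)^2\le e^{T^2}\,\mathbb P(g\in\mathcal G).
\]
Hence $\e_g|r(g,V)|^2\ge\frac14c_2^2e^{-K_1/\kappa_2}$.
\end{proof}

Let $\mathcal A$ be the ring of entire functions of exponential type, that is, those bounded by $Ce^{C|z|}$ for some $C$.

\begin{lemma}\label{affine}
Let $f$ be meromorphic on $\mathbb C$. Suppose that $\sum_{j=0}^dc_je^{jf}=0$ on some disc free of poles, where $c_j\in\mathcal A$ and $c_d\not\equiv0$. Then $f$ is affine.
\end{lemma}

\begin{proof}
The identity extends to the complement of the poles of $f$. Cauchy's bound on the roots of a polynomial gives $|c_de^f|\le|c_d|+\max_{j<d}|c_j|$ there. A pole of $f$ would be an essential singularity of $c_de^f$, which this bound forbids. So $f$ is entire and $c_de^f\in\mathcal A$. The functions $c_d$ and $c_de^f$ have order at most one and the same zeros. By Hadamard's factorization theorem, their ratio is the exponential of an affine function.
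\end{proof}

\begin{lemma}\label{onedim}
Let $\lambda$ be a compactly supported probability measure on pairs $(s,a)\in\R^2$. For $z\in\R$, let $[\cdot]_z$ be the average over $(s,a,\gamma)$ under the probability measure proportional to
\[
e^{\gamma(h+zs)+\gamma^2(D+a/2)}\lambda(ds,da).
\]
Let $V$ be meromorphic on $\mathbb C$, and real and bounded on $\R$. Put
\[
\vartheta(z)=h+[zs+(a-V(z))\gamma]_z .
\]
If $([\gamma]_z,[\gamma^2]_z)=\Pi(\vartheta(z),D+V(z)/2)$ for all $z\in\R$, then $s$ is $\lambda$-almost surely constant.
\end{lemma}

\begin{proof}
\emph{Step 1: $\vartheta$ is affine and $V$ is constant.} Let $\mathbb K$ be the field of fractions of $\mathcal A$. The average $[\cdot]_z$ of a bounded function of $(s,a,\gamma)$ belongs to $\mathbb K$. So $\vartheta$ is meromorphic on $\mathbb C$ and has no real poles. Choose a disc around $0$ on which $\vartheta$ and $V$ are holomorphic, and work in the field of meromorphic functions on this disc. By assumption, its elements $A=e^\vartheta$ and $B=e^{D+V/2}$ satisfy
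\[
\sum_{j\in\Sigma}\big(j^k-[\gamma^k]_z\big)A^jB^{j^2}=0,\qquad k=1,2 .
\]
Let $\partial$ be a derivation of the field $\mathbb K(A,B)$ that vanishes on $\mathbb K$. Applying it to these relations gives
\[
\sum_{j\in\Sigma}\big(j^k-[\gamma^k]_z\big)A^jB^{j^2}\Big(j\,\frac{\partial A}A+j^2\,\frac{\partial B}B\Big)=0,\qquad k=1,2 .
\]
At $z=0$, the matrix of this linear system is a positive multiple of the covariance matrix $\nabla\Pi$. Its determinant is thus a nonzero element of the field, and so $\partial=0$. In characteristic zero, a finitely generated extension with no nonzero derivation over the base field is algebraic \cite[Chapter VIII, Section 5]{Lang}. Hence $A$ and $B$ are algebraic over $\mathbb K$. By Lemma \ref{affine}, $\vartheta$ and $V$ are affine. Being bounded on $\R$, the function $V$ is constant.

\emph{Step 2: normalization.} Write $\vartheta(z)=h+bz+b'$, $\alpha=a-V$, $\Delta=D+V/2$ and $w_\gamma=e^{\gamma h+\gamma^2\Delta}$. The weights defining $[\cdot]_z$ are then $w_\gamma e^{\gamma zs+\gamma^2\alpha/2}$. Denote the corresponding probability by $P_z$. All asymptotics below are as $z\to+\infty$, with constants that may depend on $\lambda$.

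We may assume that the maximum $\ell$ of $|s|$ on the support of $\lambda$ is positive. The total weight of $\{|\gamma|=S\}$ is $e^{S\ell z+o(z)}$, and that of its complement is $O(e^{(S-1)\ell z})$. Thus $\phi(\vartheta(z),\Delta)=[\gamma^2]_z\to S^2$, which forces $b\ne0$. Replacing $(s,z)$ by $(s/b,bz)$, we may assume $b=1$.

Now $[\gamma]_{\pm z}=\psi(h\pm z+b',\Delta)=\pm S+O(e^{-z})$. So $P_z(\gamma\ne S)$ and $P_{-z}(\gamma\ne-S)$ are $O(e^{-z})$. The law of $(s,a)$ under $P_z$ given $\gamma=S$, and its law under $P_{-z}$ given $\gamma=-S$, are the same measure
\[
\lambda_z\propto e^{Szs+S^2\alpha/2}\lambda .
\]
The definition of $\vartheta(\pm z)$ therefore gives
\[
\pm z+b'=\pm\lambda_z(zs+S\alpha)+O(ze^{-z}).
\]
Adding the two relations shows that $b'=0$. With $u=1-s$, we obtain
\begin{equation}\label{first}
\lambda_z(zu-S\alpha)=O(ze^{-z}).
\end{equation}
In particular $\lambda_z(u)\to0$. But $\lambda_z(u)$ converges to the minimum of $u$ on the support of $\lambda$. So this minimum is $0$.

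\emph{Step 3: the value $u=0$ is isolated.} Put $\xi=zu-(S-\frac12)\alpha$. Directly from the weights,
\[
\frac{P_z(\gamma=S-1)}{P_z(\gamma=S)}=\frac{w_{S-1}}{w_S}\,e^{-z}\,\lambda_z(e^\xi).
\]
On the other hand,
\[
P_z(\gamma=S-1)\le S-[\gamma]_z=S-\psi(h+z,\Delta)=\frac{w_{S-1}}{w_S}\,e^{-z}\big(1+O(e^{-z})\big).
\]
Hence $\lambda_z(e^\xi)\le1+O(e^{-z})$. Since $\xi=\frac{zu}{2S}+(1-\frac1{2S})(zu-S\alpha)$, we deduce from \eqref{first} that
\[
\lambda_z(e^\xi-1-\xi)+\frac z{2S}\lambda_z(u)\le Kze^{-z}.
\]
Both integrands are nonnegative. Moreover, since $u\ge0$ and $\alpha$ is bounded, $d\lambda_z/d\lambda\ge K^{-1}e^{-Szu}$.

The second term now gives $\lambda(ue^{-Szu})\le Ke^{-z}$ for all large $z$. So $\lambda(0<u<1/S)=0$. On $\{u=0\}$, the function $\xi=-(S-\frac12)\alpha$ does not depend on $z$. The first term then shows that $e^\xi-1-\xi=0$, and so $\alpha=0$, almost surely on $\{u=0\}$.

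\emph{Step 4: conclusion.} The exact identity $\vartheta(z)=h+z$ reads $[zu-\alpha\gamma]_z=0$. The integrand vanishes on $\{u=0\}$. For large $z$ it is strictly positive on $\{u\ge1/S\}$. Hence $u=0$ almost surely.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{rigid}]
Take a sequence of measures $\mu$, in any dimensions, along which $\e_g|r(g,V)|^2\to0$. It suffices to show that $\operatorname{Var}_{\mu^{\otimes2}}(x^1\cdot x^2)\to0$ along a subsequence.

By Lemma \ref{rankone}, $\kappa_2\to0$. Let $\mathbf e$ be a unit top eigenvector of $\mu(xx^T)$. Write $x=s\mathbf e+y$ with $y\perp\mathbf e$, and put $a=|y|^2$. Then
\begin{equation}\label{transverse}
\mu^{\otimes2}\big((y^1\cdot y^2)^2\big)=\sum_{j\ge2}\kappa_j^2\le L^2\kappa_2\to0 .
\end{equation}
Pass to a subsequence along which the law of $(s,a)$ converges weakly to a compactly supported measure $\lambda$. Write $g=z\mathbf e+g'$ with $g'\perp\mathbf e$.

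Let $f(s,a)$ be continuous and let $\gamma\in\Sigma$. As in Lemma \ref{Wlemma}, compute with two replicas the second moments in $g'$ of
\[
\mu\big(f\,(e^{\gamma g'\cdot y}-e^{\gamma^2a/2})\big),\qquad
\mu\big(f\,(g'\cdot y\,e^{\gamma g'\cdot y}-\gamma a\,e^{\gamma^2a/2})\big),\qquad
\big|\mu\big(f\,y\,e^{\gamma g'\cdot y}\big)\big| .
\]
The first two are the value and the derivative $\partial_t\partial_{t'}$, at $t=t'=\gamma$, of
\[
\mu^{\otimes2}\big(f^1f^2e^{(t^2|y^1|^2+t'^2|y^2|^2)/2}(e^{tt'y^1\cdot y^2}-1)\big).
\]
The third is $\mu^{\otimes2}(f^1f^2\,y^1\cdot y^2\,e^{\gamma^2|y^1+y^2|^2/2})$. Each is at most a constant times $\mu^{\otimes2}(|y^1\cdot y^2|)$, and so tends to $0$ by \eqref{transverse}.

Fix $z$, and include the factor $e^{\gamma zs}$ in $f$. In the notation of Lemma \ref{onedim}, we obtain the following limits in probability:
\[
[\gamma^k]_g\to[\gamma^k]_z,\qquad[g\cdot x]_g\to[zs+a\gamma]_z,\qquad V_\mu(g)\to[s^2+a]_z-[s]_z^2 .
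\]
Let $V(z)$ be the given constant in the first case of the proposition, and the last of these limits in the second case. In both cases $V$ is meromorphic on $\mathbb C$, and real and bounded on $\R$. For each $z$, the residual $r(g,V)$ converges in probability to
\[
r_\infty(z)=\big([\gamma]_z,[\gamma^2]_z\big)-\Pi\big(\vartheta(z),D+V(z)/2\big).
\]
Fatou's lemma gives $\e|r_\infty(X)|^2=0$. Since $r_\infty$ is continuous, it vanishes identically. By Lemma \ref{onedim}, $s$ is constant under $\lambda$. As $x^1\cdot x^2=s^1s^2+y^1\cdot y^2$, this and \eqref{transverse} show that $\operatorname{Var}_{\mu^{\otimes2}}(x^1\cdot x^2)\to0$.
\end{proof}

\end{document}
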